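# A SHORT PROOF OF MANGASARIAN'S THEOREM ON BOUNDED COMPONENTS OF SOLUTIONS OF LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a feasible linear complementarity problem $w = Mz+q \ge 0$, $z \ge 0$, $z^Tw = 0$ with a copositive plus matrix $M$. Mangasarian showed that if the components $z_I$ and $w_J$ stay bounded over all solutions, then some feasible point has $\hat w_I>0$ and $\hat z_J>0$. For positive semidefinite $M$ he also proved the converse, with the estimate

$$\|\bar z_I\|_1+\|\bar w_J\|_1 \le \hat z^T\hat w\,/\min\{\hat w_{i\in I},\hat z_{j\in J}\}$$

for every solution $(\bar z,\bar w)$. We give a short proof of the whole theorem. The required feasible point is read off from a Brouwer fixed point of a perturbed problem on a large box. Neither Lemke's existence theorem nor any theorem of the alternative is used. We also show that the converse, though not the estimate, holds for every copositive plus $M$, which answers a question in Mangasarian's paper.

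## 1. Introduction

Given a real $k\times k$ matrix $M$ and a vector $q$ in $R^k$, the linear complementarity problem asks for a pair $(z,w)$ with

$$w = Mz+q \ge 0,\quad z\ge 0,\quad z^Tw=0. \tag{1.1}$$

A pair satisfying all these conditions except possibly the last is called feasible. For copositive plus $M$, a feasible problem has a solution [9,3], and boundedness of the whole solution set is characterized in [10]. The main theorem of Mangasarian [11, Theorem 2.2] treats individual components. It says that, for a feasible copositive plus problem, a group of components can be bounded on the solution set only if the complementary components are positive at some feasible point. If $M$ is positive semidefinite, each such point in turn gives a numerical bound. The linear programming case, without the bounds, goes back to Williams [14], and bounds for nonlinear monotone problems are given in [12].

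The only proof of the full theorem that we know is the one in [11]. It first obtains a solution from Lemke's algorithm. It then applies Motzkin's theorem of the alternative twice, once for $z$ and once for $w$, and turns each resulting multiplier into a ray of solutions. An averaging step combines the two cases.

Our proof, which consists of Lemma 2.1 and the few lines after Theorem 2.2, replaces all of these steps by one. Suppose, say, that $z_I$ is bounded on the solution set. Subtract from each $w_i$, $i\in I$, a cutoff $t(z)\ge0$ that is positive at every solution and is zero when $\|z_I\|_1$ is large. The perturbed problem is still solvable. At a solution of it the cutoff cannot be zero, since we would then have a solution of (1.1), where the cutoff is positive. Hence $w_i\ge t(z)>0$ for $i\in I$, as required.

The way we solve the perturbed problem is not new. Solving on compact truncations by Brouwer's theorem goes back to Hartman and Stampacchia [7] and Eaves [4]. Limits of normalized truncated solutions are used by Gowda and Pang [6] and by Flores-Bazán and López [5]. The identity (2.3) below and the computation giving the numerical bound both occur in the proof in [11]. Our contribution is the cutoff, which we have not seen used for this purpose. It adds a single term to the existence argument and makes the theorem of the alternative, the solution rays and the separate cases unnecessary. Theorem 2.4, which the proof does not use, settles the question left open in [11, Remark 2.4]. Section 3 records the consequence for linear programs.

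A word about notation. Vectors are columns, $T$ denotes transposition, and vector inequalities are componentwise. For $I\subset\{1,\dots,k\}$, $z_I$ is the subvector indexed by $I$, and $e^I$ is the vector in $R^k$ with ones on $I$ and zeros elsewhere. Index sets may be empty. Conditions on an empty subvector are vacuous, its norm is $0$, and a quotient by a minimum over the empty set is $0$. The matrix $M$, which need not be symmetric, is *copositive plus* if

$$z\ge0\ \Rightarrow\ z^TMz\ge0, \tag{1.2}$$

$$z\ge0,\ z^TMz=0\ \Rightarrow\ M^Tz=-Mz. \tag{1.3}$$

It is *positive semidefinite* if $z^TMz\ge0$ for all $z$. Such a matrix is copositive plus, because a zero of the quadratic form is a minimizer and so the gradient $(M+M^T)z$ vanishes there. Apart from the Bolzano–Weierstrass theorem, the proof of Theorem 2.2 quotes only Brouwer's theorem [1]: *a continuous map of the cube $[0,r]^k$ into itself has a fixed point.*

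## 2. Bounded Components of Solutions of Linear Complementarity Problems

We first solve the perturbed problem.

**2.1 Lemma** Let $M$ be copositive plus and let (1.1) be feasible. For $I,J\subset\{1,\dots,k\}$ and $\rho>0$ put

$$N(x):=\|x_I\|_1+\|(Mx+q)_J\|_1,\qquad t(x):=\max\{0,\rho-N(x)\},$$

$$F(x):=M\big(x+t(x)e^J\big)+q-t(x)e^I.$$

Then there is an $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$.

**Proof** For $r=1,2,\dots$ let $x^r$ be a fixed point of the continuous map of $[0,r]^k$ into itself whose $i$th component is $\min\{r,\max\{0,x_i-F_i(x)\}\}$. Then

$$F_i(x^r)>0\ \Rightarrow\ x^r_i=0,\qquad\quad F_i(x^r)<0\ \Rightarrow\ x^r_i=r. \tag{2.1}$$

So it is enough to find an $r$ with $F(x^r)\ge0$. Pass to a subsequence along which $x^r/r$ converges to some $d\ge0$ and the sets

$$P:=\{i\mid F_i(x^r)>0\},\qquad L:=\{i\mid F_i(x^r)<0\}$$

do not depend on $r$. We show that $L$ is empty.

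By (2.1), $d$ equals $0$ on $P$ and $1$ on $L$. Since $t$ is bounded, $F(x^r)/r\to h:=Md$. Thus $h$ is nonnegative on $P$, nonpositive on $L$ and zero elsewhere. By (1.2),

$$0\le d^TMd=\sum_{i\in L}h_i\le0 .$$

Hence $h$ vanishes outside $P$, and

$$h\ge0,\qquad h^Tx^r=0,\qquad d^TMd=0. \tag{2.2}$$

Now (1.3) gives $M^Td=-h$, so that

$$d^T(Mz+q)+h^Tz=d^Tq\qquad\text{for all } z\in R^k. \tag{2.3}$$

A feasible $z$ in (2.3) shows that $d^Tq\ge0$. The choice $z=x^r+t(x^r)e^J$, together with (2.2), gives

$$\sum_{i\in L}F_i(x^r)=d^TF(x^r)=d^Tq-\gamma\,t(x^r),\qquad\text{where}\quad \gamma:=d^Te^I+h^Te^J=\lim \frac{N(x^r)}{r}.$$

If $\gamma\ne0$, then $N(x^r)\to\infty$ and $t(x^r)=0$ for large $r$. In either case the sum on the left is nonnegative for large $r$. Its terms are all negative, so $L$ is empty. □

To state the theorem we use the sets of [11]. For $I,J\subset\{1,\dots,k\}$ let

$$\begin{aligned}
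S&:=\{(z,w)\mid z\ge0,\ w=Mz+q\ge0\}, & \bar S&:=\{(z,w)\in S\mid z^Tw=0\},\\
W_I&:=\{(z,w)\in S\mid w_I>0\}, & \bar Z_I&:=\{z_I\mid (z,w)\in\bar S\},\\
Z_I&:=\{(z,w)\in S\mid z_I>0\}, & \bar W_I&:=\{w_I\mid (z,w)\in\bar S\},\\
S_{JI}&:=\{(z,w)\in S\mid z_J>0,\ w_I>0\}, & \bar S_{IJ}&:=\{(z_I,w_J)\mid (z,w)\in\bar S\}.
\end{aligned}$$

**2.2 Theorem** (Mangasarian [11]) Let $M$ be copositive plus, let $S\ne\emptyset$ and let $I,J\subset\{1,\dots,k\}$. Then

(a) $\bar Z_I$ bounded $\Rightarrow W_I\ne\emptyset$;

(b) $\bar W_I$ bounded $\Rightarrow Z_I\ne\emptyset$;

(c) $\bar S_{IJ}$ bounded $\Rightarrow S_{JI}\ne\emptyset$.

If $M$ is positive semidefinite, then (i), (ii) and (iii) are equivalent in each of the following.

(a′) (i) $W_I\ne\emptyset$; (ii) $\bar Z_I$ is bounded; (iii) $W_I\ne\emptyset$ and, for all $(\bar z,\bar w)\in\bar S$ and $(\hat z,\hat w)\in W_I$,

$$\|\bar z_I\|_1\le\hat z^T\hat w/\min\hat w_{i\in I}.$$

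(b′) (i) $Z_I\ne\emptyset$; (ii) $\bar W_I$ is bounded; (iii) $Z_I\ne\emptyset$ and, for all $(\bar z,\bar w)\in\bar S$ and $(\hat z,\hat w)\in Z_I$,

$$\|\bar w_I\|_1\le\hat z^T\hat w/\min\hat z_{i\in I}.$$

(c′) (i) $S_{JI}\ne\emptyset$; (ii) $\bar S_{IJ}$ is bounded; (iii) $S_{JI}\ne\emptyset$ and, for all $(\bar z,\bar w)\in\bar S$ and $(\hat z,\hat w)\in S_{JI}$,

$$\|\bar z_I\|_1+\|\bar w_J\|_1\le\hat z^T\hat w/\min\{\hat w_{i\in I},\hat z_{j\in J}\}.$$

**Proof** Parts (a), (a′) are (c), (c′) for the pair of index sets $(I,\emptyset)$, and (b), (b′) are (c), (c′) for the pair $(\emptyset,I)$.

(c) Choose $\rho>0$ with $N(\bar z)<\rho$ for every $(\bar z,\bar w)\in\bar S$, and take $x$ from Lemma 2.1. If $t(x)=0$, then $(x,Mx+q)$ lies in $\bar S$ and $N(x)\ge\rho$, contrary to the choice of $\rho$. So $t(x)>0$, and

$$\hat z:=x+t(x)e^J,\qquad \hat w:=M\hat z+q=F(x)+t(x)e^I$$

is a point of $S_{JI}$.

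(c′) Clearly (iii) implies (ii), and (ii) implies (i) by (c). Assume (i), and let $(\hat z,\hat w)\in S_{JI}$ and $(\bar z,\bar w)\in\bar S$. Since $\hat w-\bar w=M(\hat z-\bar z)$ and $\bar z^T\bar w=0$,

$$0\le(\hat z-\bar z)^T(\hat w-\bar w)=\hat z^T\hat w-\bar z^T\hat w-\hat z^T\bar w .$$

All four vectors are nonnegative, so $\bar z_I^T\hat w_I+\hat z_J^T\bar w_J\le\hat z^T\hat w$. This gives (iii). □

**2.3 Remark** The proof did not assume that $\bar S\ne\emptyset$. That fact, Lemke's existence theorem, is the case $I=J=\emptyset$ of Lemma 2.1. No proof of Theorem 2.2 can avoid it, because (a) implies it. To see this, append a zero row and column to $M$ and a zero entry to $q$. The new problem is feasible and copositive plus, and $W_{\{k+1\}}$ is empty. By (a) its solution set is unbounded and hence nonempty, and the first $k$ components of a solution solve (1.1).

The qualitative part of (a′), (b′) and (c′) does not need semidefiniteness. The proof uses rays of solutions, which were studied for copositive plus matrices by Cottle [2]. We quote the standard fact that a linear function unbounded above on a polyhedron increases strictly along some half-line in it [13, Chapters 7 and 8].

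**2.4 Theorem** Let $M$ be copositive plus and let $S\ne\emptyset$. Then the converses of (a), (b) and (c) of Theorem 2.2 hold.

**Proof** As before it suffices to treat (c). Let $(\hat z,\hat w)\in S_{JI}$ and suppose that $\bar S_{IJ}$ is unbounded. The set $\bar S$ is a finite union of polyhedra, one for each choice of $z_i=0$ or $w_i=0$ for every $i$. On one of them $z^Te^I+w^Te^J$ is unbounded above. So $\bar S$ contains a half-line $(\bar z+\lambda d,\bar w+\lambda h)$, $\lambda\ge0$, with

$$d\ge0,\qquad h=Md\ge0,\qquad d^Te^I+h^Te^J>0 .$$

Complementarity for all $\lambda$ gives $d^Th=0$ and $d^T\bar w+h^T\bar z=0$. By the first equation and (1.3), the identity (2.3) holds for this $d$ and $h$. Evaluating it at $\hat z$ and at $\bar z$ gives

$$d^T\hat w+h^T\hat z=d^T\bar w+h^T\bar z=0 .$$

Since $\hat w_I>0$ and $\hat z_J>0$, this forces $d_I=0$ and $h_J=0$, a contradiction. □

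The numerical bounds, on the other hand, can fail for copositive plus matrices.

**2.5 Example** Let

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-1\end{pmatrix},\qquad I=\{1\}.$$

The matrix has positive entries and is therefore copositive plus. The point $\hat z=(0,1)^T$, $\hat w=(1,0)^T$ lies in $W_I$ and has $\hat z^T\hat w=0$. The bound in (a′) would give $\bar z_1=0$ at every solution, but $\bar z=(1,0)^T$, $\bar w=(0,1)^T$ is a solution.

## 3. Bounded Components of Solutions of Linear Programs

Let $A$ be an $m\times n$ matrix and consider the dual pair

$$\min\ c^Tx\quad\text{s.t.}\quad y=Ax-b\ge0,\ x\ge0, \tag{3.1a}$$

$$\max\ b^Tu\quad\text{s.t.}\quad v=c-A^Tu\ge0,\ u\ge0. \tag{3.1b}$$

As in [11, Theorem 3.1], Theorem 2.2 specializes as follows.

**3.1 Corollary** Let both programs (3.1) be feasible, and let $J\subset\{1,\dots,n\}$ and $I\subset\{1,\dots,m\}$.

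(a) The components $(\bar x_J,\bar y_I)$ are bounded over the primal optimal set if and only if some dual feasible point has $\hat v_J>0$ and $\hat u_I>0$. For any such point, any primal feasible $\hat x$ and any primal optimal $(\bar x,\bar y)$,

$$\|\bar x_J\|_1+\|\bar y_I\|_1\le(c^T\hat x-b^T\hat u)/\min\{\hat v_{j\in J},\hat u_{i\in I}\}.$$

(b) The components $(\bar u_I,\bar v_J)$ are bounded over the dual optimal set if and only if some primal feasible point has $\hat y_I>0$ and $\hat x_J>0$. For any such point, any dual feasible $\hat u$ and any dual optimal $(\bar u,\bar v)$,

$$\|\bar u_I\|_1+\|\bar v_J\|_1\le(c^T\hat x-b^T\hat u)/\min\{\hat y_{i\in I},\hat x_{j\in J}\}.$$

**Proof** In (1.1) take

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad z=\begin{pmatrix}x\\u\end{pmatrix},\quad w=\begin{pmatrix}v\\y\end{pmatrix}.$$

Then $M$ is skew-symmetric and so positive semidefinite. The set $S$ is the product of the two feasible sets, and on it $c^Tx-b^Tu=z^Tw\ge0$. By Remark 2.3 the value $0$ is attained, so $\bar S$ is the product of the two optimal sets, both nonempty. Apply Theorem 2.2(c′) to the pairs of index sets $(J,\,n+I)$ and $(n+I,\,J)$, where $n+I:=\{n+i\mid i\in I\}$. □

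## 4. Conclusion

For a feasible copositive plus problem, one fixed point argument yields both a solution and the partially strictly feasible point of Mangasarian's theorem. Such a point exists exactly when the complementary components are bounded on the solution set. Semidefiniteness is needed only for the numerical bounds, where it enters through a single inequality. The fixed point argument is not meant as an algorithm, and in practice the point is found by linear programming, as in [11, Algorithm 2.6].

## References

1. L. E. J. Brouwer: "Über Abbildung von Mannigfaltigkeiten", Mathematische Annalen 71, 1911, 97-115.

2. R. W. Cottle: "Solution rays for a class of complementarity problems", Mathematical Programming Study 1, 1974, 59-70.

3. R. W. Cottle and G. B. Dantzig: "Complementary pivot theory of mathematical programming", Linear Algebra and Its Applications 1, 1968, 103-125.

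4. B. C. Eaves: "On the basic theorem of complementarity", Mathematical Programming 1, 1971, 68-75.

5. F. Flores-Bazán and R. López: "The linear complementarity problem under asymptotic analysis", Mathematics of Operations Research 30, 2005, 73-90.

6. M. S. Gowda and J.-S. Pang: "Some existence results for multivalued complementarity problems", Mathematics of Operations Research 17, 1992, 657-669.

7. P. Hartman and G. Stampacchia: "On some non-linear elliptic differential-functional equations", Acta Mathematica 115, 1966, 271-310.

8. O. L. Mangasarian: "Nonlinear programming", McGraw-Hill, New York, 1969. (The source for Motzkin's theorem in [11].)

9. C. E. Lemke: "Bimatrix equilibrium points and mathematical programming", Management Science 11, 1965, 681-689.

10. O. L. Mangasarian: "Characterizations of bounded solutions of linear complementarity problems", Mathematical Programming Study 19, 1982, 153-166.

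11. O. L. Mangasarian: "Simple computable bounds for solutions of linear complementarity problems and linear programs", Computer Sciences Technical Report 519, University of Wisconsin-Madison, October 1983, revised April 1984.

12. O. L. Mangasarian and L. McLinden: "Simple bounds for solutions of monotone complementarity problems and convex programs", Mathematical Programming 32, 1985, 32-40.

13. A. Schrijver: "Theory of linear and integer programming", Wiley, Chichester, 1986.

14. A. C. Williams: "Complementarity theorems for linear programming", SIAM Review 12, 1970, 135-137.
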